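# Strongly Invertible Generators Need Not Have Small Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareek and Risteski showed that, at low noise, a variational autoencoder whose generator is a smooth bi-Lipschitz bijection has an encoder only polynomially larger than the generator. Non-invertible generators need not have one. This suggests that invertibility decides whether inference is harder than generation. We show that for ReLU networks it does not.

Under assumptions from cryptography and complexity theory, we construct ReLU generators $G$ of nearly linear size that are bijections of $\mathbb R^d$, with $G$ and $G^{-1}$ both $d^\epsilon$-Lipschitz, for which no polynomial-size encoder does appreciably better than ignoring its input. This holds for typical data, for noise as small as $2^{-d^c}$, and for encoders that depend arbitrarily on $G$. The main step is unconditional: we hide an exponentially long verifiable computation in the inverse of a small, well-conditioned network.

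## 1 Introduction

A variational autoencoder [14] pairs a generator, which turns a Gaussian latent vector into data, with an encoder, which infers the latent vector from the data. Pareek and Risteski [18] asked how large the encoder must be. They proved that polynomial overhead suffices when the noise is small and the generator is a bi-Lipschitz bijection with bounded second and third derivatives. They also showed that one-way permutations give non-invertible generators with no small encoder. They present this as a dichotomy governed by invertibility, regard the derivative bounds as mild, and ask about the finer role of quantitative bijectivity.

The derivative bounds, however, exclude ReLU networks. Their hard example says little about bijections, since it retains only the signs of its input. A bi-Lipschitz bijection of $\mathbb R^d$ is far more rigid. Its reconstruction error $\|G(z)-x\|$ has no spurious local minima, and a short descent path leads from every starting point to the solution. This leaves the central case open.

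**Question:** *If a small network is a well-conditioned bijection of $\mathbb R^d$, must it have a small approximate inverse, at least on typical data?*

We give a negative answer in two steps. First, we reduce Sink-of-Verifiable-Line, the problem behind the cryptographic hardness of Nash equilibria, to coarse inversion of such a network. Second, we turn this worst-case statement into a lower bound on encoder size for Gaussian latents. The observation determines the latent vector to many digits, yet a small encoder cannot explain one percent of its variance.

## 2 Our Results

**Setup:** As in [18], the observation is $x=G(z)+\xi$, where $z\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,\beta^2I_d)$ are independent. A *ReLU network* is a circuit of rational affine gates and ReLU gates. Its size is the bit length of its description.

**Definition 1 (Strong invertibility).** A bijection $G:\mathbb R^d\to\mathbb R^d$ is *$\kappa$-bi-Lipschitz* if $G$ and $G^{-1}$ are $\kappa$-Lipschitz on all of $\mathbb R^d$.

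**Definition 2 (Encoder).** An *encoder of size $S$* is a randomized Boolean circuit of size $S$. It reads the coordinates of $x$ to at most $S$ binary digits on either side of the point and outputs a vector $\hat z$.

**Remark 1:** Finite-precision arithmetic simulates a deep latent Gaussian built from ReLU networks with polynomial overhead and exponentially small error. Such encoders are therefore covered.

### 2.1 Hardness of inversion

**Definition 3 (Verifiable line [1]).** A *line of size $n$* is an $n$-bit description of circuits $\mathsf S,\mathsf V$, a string $s_0$ and an integer $T\le2^n$. Put $s_{t+1}=\mathsf S(s_t)$. The line is *valid* if, for all $t\le T$, we have $\mathsf V(t,s)=1$ exactly when $s=s_t$. Its *sink* is $s_T$.

**Theorem 1 (Main, inversion).** *For every $\epsilon>0$, a polynomial-time algorithm turns any valid line into a ReLU network $G:\mathbb R^d\to\mathbb R^d$ with the following properties. It is a $d^\epsilon$-bi-Lipschitz bijection, and $\|G^{-1}(0)\|\le d^\epsilon$. The sink can be computed in polynomial time from any $z$ satisfying $\|G(z)\|\le1$ or $\|z-G^{-1}(0)\|\le1$.*

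### 2.2 Lower bounds for encoders

Theorem 1 does not bound encoder size, since an encoder could store the sink. For that we use the following assumptions. Security is always against polynomial-size circuits.

**Conjecture 1.**

- (a) There is a polynomial-time sampler $\mathsf{Gen}$ that always outputs a valid line together with its sink, such that the sink cannot be computed from the line with non-negligible probability.
- (b) NP has non-interactive witness-indistinguishable proofs with perfect completeness, perfect soundness and no setup.
- (c) $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.

**Remark 2:** Part (a) follows from subexponentially secure indistinguishability obfuscation and injective one-way functions [1]. The sampler in that construction holds a key that computes every vertex. Part (b) follows from the decisional linear assumption [9]. Part (c) holds unless the polynomial hierarchy collapses.

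**Theorem 2 (Main, no small encoder).** *Assume Conjecture 1. For every $\epsilon>0$ there is $c>0$ such that the following holds for every $C$ and infinitely many $d$. There is a ReLU network $G:\mathbb R^d\to\mathbb R^d$ of size at most $d^{1+\epsilon}$ that is a $d^\epsilon$-bi-Lipschitz bijection with $G(0)=0$, such that for every $\beta\in[2^{-d^c},1]$ and every encoder of size at most $d^C$,*
$$\Pr\big[\|\hat z-z\|^2\le0.99\,d\big]\le0.01 .$$

**Remark 3:** The constant guess $\hat z=0$ has squared error about $d$. In contrast, $\|G^{-1}(x)-z\|\le d^\epsilon\|\xi\|$, so a posterior sample has mean squared error at most $2d^{1+2\epsilon}\beta^2$. For $\beta=o(d^{-\epsilon})$, every small encoder is therefore at average total variation distance at least $0.99-o(1)$ from the posterior.

**Remark 4:** In [18, Lemma 1], the number of gradient steps is polynomial in the bi-Lipschitz constants and the second-derivative bound. Thus distortion $d^\epsilon$ is harmless for inversion when curvature is polynomially bounded. Our theorems show that the curvature hypothesis is indispensable.

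**Remark 5:** We do not obtain distortion independent of $d$. Our networks are deep, and the polynomials in the reduction have very large degrees.

## 3 Related Work

The closest work is [18]. Lei et al. [16] prove NP-hardness of inverting general ReLU generators, and Froese, Grillo and Skutella [7] prove hardness of deciding injectivity. Gupta et al. [10] and Montanari and Vu [17] give computational barriers for posterior sampling and for diffusion sampling. None of these lower bounds concerns a map promised to be a well-conditioned bijection of $\mathbb R^d$.

We use the reductions from verifiable lines to End-of-Line [1] and from End-of-Line to Brouwer fixed points [12, 19]. Recursively halving a line also appears in reversible pebbling [1] and in the hardness proof for discrete contraction [6]. Our shears are additive coupling layers [4]. Rounding on shifted grids comes from [3], and its median form from [5]. Lemma 2 is a form of error correction over the reals [2]. Hard-wiring a false statement into a witness-indistinguishable proof is an idea of Kuykendall and Zhandry [15], also central to Ilango [13].

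## 4 Proof Overview

### 4.1 Overview of Theorem 1

We build a bijection that subtracts a codeword of the sink from every input near that codeword. The network can recognize the codeword when it sees it. Elsewhere it must act without knowing the sink.

Call a coordinate *dirty* if it is near an integer, and call a register *clean* if few of its coordinates are dirty. There are four ingredients.

1. A clean register can carry a message. We squeeze its coordinates toward half-integers and add an error-correcting encoding.
2. A hard Brouwer function supplies a shift that cleans a register, unless the register gives away a distant vertex of the line. The shift depends on the register, so subtracting it need not be injective. We therefore write a short description of it, the *advice*, into a second register at a smaller scale, and use the advice as read back from there.
3. The second register is cleaned recursively, using half of the line. Reading fails only if its input gives away the end of that half. This vertex is exactly what the first register needs to stay clean despite wrong advice. A forward evaluation enters only one half at each level.
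4. Distortion would ordinarily multiply across levels. To prevent this, each level corrects its messages using finer digits stored one level down. Errors then pass between levels with gain $1+O(1/n)$.

### 4.2 Overview of Theorem 2

The generator samples fresh lines from its own latent variables, so the encoder cannot store their sinks. The random seed must then be hidden too. We commit to it using a second seed at half the scale, commit to that one using a third, and continue until the noise erases the last seed.

The generator must remain bijective on inputs that encode invalid lines. Each line therefore carries a proof that it was honestly sampled or that a fixed formula $\varphi$ is satisfiable. Unsatisfiable formulas give bi-Lipschitz bijections, while satisfiable formulas give generators with no small encoder. If every such bijection had a small encoder, encoders would certify unsatisfiability.

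## 5 Main ingredients: Theorem 1

Throughout, $n$ is large, $R=2^{23}$ and $\gamma=1/n$. We write $|\cdot|$ for the maximum norm, and set
$$[t]=\min(1,\max(0,t)),\qquad \operatorname{clip}(t,r)=\min(r,\max(-r,t)),\qquad \operatorname{tri}(t)=\operatorname{dist}(t,\mathbb Z).$$
Scalar operations act coordinatewise. A map is *tame* if it is continuous, piecewise affine and $\operatorname{poly}(n)$-Lipschitz. A dot denotes a directional derivative.

We use polynomially bounded powers of two $N\ge M\ge n^2$. For $s\in\{0,1\}^n$, evaluate the polynomial with coefficients $s$ on all of $\mathbb F_M$ and repeat the result $N/M$ times. Identifying $\mathbb F_M$ with $\{0,1/M,\dots,1-1/M\}$ gives a codeword $E(s)\in[0,1)^N$.

**Lemma 1 (Lock).** *There are $M,N,N',\kappa\le\operatorname{poly}(n)$ and a polynomial-time constructible ReLU network $\Lambda$, taking as inputs a line $\mathcal L$, a number $\theta\in[0,1]$ and a point of $\mathbb R^N\times\mathbb R^{N'}$. For every valid $\mathcal L$ of size $n$ with sink $s$:*

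1. *$\Lambda^{\mathcal L}_\theta$ is a $\kappa$-bi-Lipschitz bijection, and is $\kappa$-Lipschitz in $\theta$.*
2. *$\Lambda^{\mathcal L}_1(y,y')=(y-E(s),y')$ whenever $|(y,y')|\le2^n$ and $|\operatorname{tri}(y-E(s))|\le1/(4M)$.*

*At $\theta=0$ the network is the identity, whatever real numbers are supplied in place of $\mathcal L$.*

*Proof of Theorem 1.* Take $G(z)=4M\Lambda_1^{\mathcal L}(z/(4M))$. By item 2 and injectivity, either hypothesis on $z$ puts $z/(4M)$ within $1/(4M)$ of $(E(s),0)$. Rounding recovers $E(s)$. Pad with polynomially many identity coordinates to obtain the bounds $d^\epsilon$. ∎

The rest of this section constructs the lock. The proofs are in Appendices B–D.

### 5.1 Part 1: Messages in clean registers

**Lemma 2 (Writing and reading).** *Let $k,1/\delta\le\operatorname{poly}(n)$, with $\delta<1$. There is $\eta\ge1/\operatorname{poly}(n)$ such that, for every power of two $N$ above a polynomial threshold, there are a linear map $B:\mathbb R^k\to\mathbb R^N$ with $|Bm|\le|m|/80$ and a tame map $D:\mathbb R^N\to\mathbb R^k$ with the following property.*

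*Suppose $m\in[0,1]^k$ and all but $10^{-5}N$ coordinates of $v$ lie within $\eta$ of $\mathbb Z+\frac12$. Then $\mathcal E=D(v+Bm)-m$ satisfies*
$$|\mathcal E|\le\delta,\qquad|\dot{\mathcal E}|\le\delta|\dot m|+160k|\dot v|.$$

Let $e:\mathbb R\to\mathbb R^2$ traverse the boundary of $[0,1]^2$ at unit speed, with $e(0)=0$. We regard $e(2^pt)$ as the $p$-th digit of $t$. The next lemma corrects an estimate using a noisy digit.

**Lemma 3 (Snapping).** *There is a piecewise affine function $\operatorname{snap}:\mathbb R\times\mathbb R^2\to\mathbb R$ such that:*

1. *It is $(1+3\gamma)$-Lipschitz for the $\ell_1$ norm, and $|\operatorname{snap}(t,w)-t|\le3\gamma$.*
2. *Where $|w-e(t)|<\gamma$, it is locally independent of $t$.*
3. *If $|t-t^*|\le\gamma/2$ and $|w-e(t^*)|\le\gamma/10$, then $|\operatorname{snap}(t,w)-t^*|\le\gamma/4$.*

Write $\operatorname{snap}_p(t,w)=2^{-p}\operatorname{snap}(2^pt,w)$.

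### 5.2 Part 2: Cleaning one register

We measure dirtiness by $\chi(t)=[2-4M\operatorname{tri}(t)]$. Extend the line by $s_t=s_T$ for $t>T$. Say that $y$ *reveals* a string if a fixed polynomial-time algorithm, given any rational point within $2^{-n^3}$ of $y$, outputs a list containing that string.

**Lemma 4 (Advice).** *There is a choice of $M$ such that, for $N\ge36RM$, the following holds. There are a tame map $\operatorname{sh}:[0,1]^M\to[0,1]^N$ and, for each integer interval $I=[t,t']\subseteq[0,2^{n+1}]$, a tame map $\Pi_I:\mathbb R^N\to[0,1]^M$ computable from the line and $s_t$. For every $y$, either $y$ reveals $s_{t'}$ (given the line and $s_t$), or*
$$\frac1N\sum_l\chi\big(y_l-\operatorname{sh}(\alpha)_l\big)\le\frac1{2R}\qquad\text{whenever }|\alpha-\Pi_I(y)|\le\frac1N .$$

Next we define a bijection $H$ of $\mathbb R^N$ that tolerates wrong advice. Its parameters are an activity vector $a$, an advice shift $c^0$, and two secret shifts $c^1,c^2$, all in $[0,1]^N$. Split the coordinates into $R$ equal blocks, and put
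$$\rho_b(z)=\frac RN\sum_{l\in\text{block }b}\min(a_l,\chi(z_l)),\qquad\rho=\sum_b\rho_b,\qquad\bar c^i=\min(c^i,a),\qquad u_i=\rho(y-\bar c^i).$$
Each $\rho_b$ lies in $[0,1]$. Define
$$g_b=\Big[R\Big(\sum_{b'>b}\rho_{b'}(y-\bar c^1)-20\Big)-b\Big].$$
For $i\in\{0,2\}$, let $c^{1i}$ equal $\bar c^1+\operatorname{clip}(\bar c^i-\bar c^1,g_b)$ on block $b$. Put $U=\rho(y-c^{12})$. Note that $u_1$ and $U$ do not depend on $c^0$.

The value $H(y)$ is the final $z$ in the following procedure.

1. Set $z=y-c^{12}$.
2. For $b=1,\dots,R$, add $\operatorname{clip}\big(c^{12}-c^{10},[40-\rho(z)+\rho_b(z)]\big)$ to $z$ on block $b$.
3. For $b=1,\dots,R$, add $\operatorname{clip}\big(\bar c^1-\bar c^0,[10-\rho(z)+\rho_b(z)]\big)$ to $z$ on block $b$.

In words, we subtract secret shifts and then exchange them for the advice shift, one block at a time, as long as the other blocks are clean.

**Lemma 5 (One level).**

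1. *$H$ is a bijection. Both $H$ and $H^{-1}$ are tame, jointly in their argument and parameters.*
2. *$\rho(H(y))\le\max(U,41)$ and $U\le u_2+23$. If $u_1\le20$, then $U=u_1$.*
3. *If $a=0$, or $11\le u_1\le20$, or $U\ge41$, then $H(y)=y-c^{12}$.*
4. *If $u_0,u_1\le1$, then $H(y)=y-\bar c^0$.*
5. *If $u_1\le20$, or if $u_0,u_2\le1$, then $H(y)$ is the result of applying Step 3 to $y-c^{10}$.*

The formula in item 3 uses no advice. The one in item 4 uses neither secret, and the one in item 5 does not use $c^2$.

### 5.3 Part 3: Stacking the levels

Let $L=n+1$ and take $M$ from Lemma 4. Apply Lemma 2 with $k=2MLn^3$, $\delta=\gamma/20$ and $N\ge36RM$. Let $\psi:\mathbb R\to\mathbb R$ be the increasing bijection that commutes with integer translations, maps $[\frac1{4M},1-\frac1{4M}]$ affinely onto $[\frac12-\eta,\frac12+\eta]$, and is affine on $[-\frac1{4M},\frac1{4M}]$.

Appendix C fixes a polynomial $P\ge N$ in terms of these maps. We then choose polynomially bounded powers of two
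$$Q\ge nP^3,\qquad\lambda\ge400P^6Q^2,$$
and define $p(r)$ by $2^{p(r)}=Q\lambda^r$. For large $n$, we have $p(1)\le n$ and $p(L)\le n^3$.

The input consists of $\theta_1\in[0,1]$ and registers $y_1,\dots,y_L\in\mathbb R^N$.

**Downward pass.** Start with $I_1=[0,2^L]$. The *first* and *second keys* of level $j$ are the vertices at the midpoint and right endpoint of $I_j$. Let $c^1,c^2$ be their codewords, and let
$$a_l=[N(4\theta_j-2)-l+1],\qquad l=1,\dots,N.$$
Compute $u_1$ and $U$ from $y_j$. For $j<L$, let $I_{j+1}$ be the left half of $I_j$ if $u_1<15.5$, and the right half otherwise. Set
$$\tau_j=\min\big(4\theta_j,\ \max(14-u_1,u_1-17),\ 44-U\big),$$
$$\theta_{j+1}=[\tau_j],\qquad\omega_j=[\tau_j-1],\qquad\alpha_j=\min\big(\omega_j,\Pi_{I_{j+1}}(y_j)\big).$$
Set $\omega_L=0$ and $\alpha_L=0$.

**Upward pass.** For $j=L,\dots,1$, let $H_j$ be $H$ with the above parameters and $c^0=\operatorname{sh}(\hat\alpha_j)$. Set
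$$v_j=\psi(H_j(y_j)),\qquad x_j=v_j+Bm_j,\qquad\hat m_j=D(x_j).\tag{1}$$
The message $m_j$ and the decoded advice $\hat\alpha_j$ are defined as follows.

*Messages.* For each $i<j$, each coordinate $t$ of $\gamma\alpha_i/100$, and each $1\le p\le p(j-i)$, the message $m_j$ has a two-coordinate slot containing
$$\min\big(e(2^pt^{(j)}),[4\theta_j-3]\big).$$
Unused slots are zero. Here $t^{(L)}=t$. For $j<L$, let $\hat w_p$ be the slot of $\hat m_{j+1}$ assigned to digit $p$ of $t$, and put
$$t^{(j)}=\operatorname{snap}_{p'}(t,\hat w_{p'}),\qquad p'=p(j+1-i).$$

*Decoded advice.* Set $\hat\alpha_L=0$. For $j<L$ and each coordinate of $\alpha_j$, take its slots $\hat w_p$ in $\hat m_{j+1}$. Starting from $t_0=0$, compute $t_p=\operatorname{snap}_p(t_{p-1},\hat w_p)$ for $p\le p(1)$. The corresponding coordinate of $\hat\alpha_j$ is $[100\,t_{p(1)}/\gamma]$.

Finally, define
$$\Phi_{\theta_1}:(\lambda^{1-j}y_j)_{j\le L}\longmapsto(\lambda^{1-j}\psi^{-1}(x_j))_{j\le L}.$$

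**Lemma 6 (Conditioning).** *$\Phi_\theta$ is a $\operatorname{poly}(n)$-bi-Lipschitz bijection, and is $\operatorname{poly}(n)$-Lipschitz in $\theta$.*

### 5.4 Part 4: Simulation by a ReLU network

The definition of $\Phi$ mentions vertices exponentially far along the line. It turns out that they affect the output only when the input reveals them.

**Lemma 7 (Exact simulation).** *A polynomial-time constructible ReLU network computes $\Phi_\theta(Y)$ from $\theta$, $Y$ and the description of any valid line of size $n$, for all $|Y|\le2^{n+1}$.*

## 6 Main ingredients: Theorem 2

Fix a formula $\varphi$ of length $n$, and use security parameter $n$. To commit to a bit $b$, sample $(\mathcal L,s)$ from $\mathsf{Gen}$ and a uniform string $g$, and output
$$K=(\mathcal L,\ g,\ \langle g,s\rangle\oplus b,\ \pi).$$
Here $\pi$ proves that $\mathcal L$ is an output of $\mathsf{Gen}$ or $\varphi$ is satisfiable, using the sampler's coins as witness. Knowing $s$ opens the commitment.

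For an arbitrary string $K$, let $\mathcal L(K)$ be its line if its proof is accepted, and a fixed valid line otherwise. If $\varphi$ is unsatisfiable, then $\mathcal L(K)$ is always valid.

Pad lines to a common polynomial size at least $4n$, and take $\Lambda,E,M$ from Lemma 1 at that size. The map from the coins of $\mathsf{Gen}$ to its line is one-way, so pseudorandom generators exist [11].

**Registers.** For $0\le j\le2n$ there is a seed register $t_j\in\mathbb R^n$. For $1\le j\le2n$ and $1\le i\le n$ there is a lock register $(y_{ji},y'_{ji})$, and a register $k_{ji}$ with one coordinate per bit of a commitment. Registers with index $j$ are measured in units of $\sigma_j=2^{-j}/n^2$.

Let $d_0$ be the total dimension of these registers. Add a payload $w\in\mathbb R^{nd_0}$ at unit scale, and put $d_1=(n+1)d_0$. Let $W\ge n^3d_0$ be a polynomially bounded power of two, and let $h=1/(4Mnd_0)$.

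**Two gadgets.** On $[-2^{4n},2^{4n}]$, let $\operatorname{sq}$ be the increasing map that commutes with integer translations, sends $[-\frac12+h,\frac12-h]$ affinely onto $[-h,h]$, and is affine on $[\frac12-h,\frac12+h]$. Outside this range it is the identity.

To *read* a register $t$, clip it to $[-2^{4n},2^{4n}]$ and round it to $\frac1M\mathbb Z$ modulo $1$. When bits are wanted, the symbol $\frac12$ means one and every other symbol means zero. The *margin* of the clipped register is
$$\mu(t)=\min_l\,[3-8\operatorname{tri}(Mt_l)].$$
Every quantity added or subtracted below is first clipped at $W$ times the margin of the registers from which it was computed.

**The network $F_\varphi$** has four stages.

1. Replace $t_j$ by $\operatorname{sq}(t_j)/2$, $k_{ji}$ by $\operatorname{sq}(k_{ji})$, and $y_{ji}$ by $\operatorname{sq}(y_{ji})$.
2. Read seeds $r_j\in\{0,1\}^n$ from the $t_j$. For $j\ge1$, expand $r_j$ pseudorandomly into coins for commitments $K_{ji}$ to the bits $r_{j-1,i}$, with sinks $s_{ji}$. Add $K_{ji}/2$ to $k_{ji}$ and $E(s_{ji})$ to $y_{ji}$. Expand $r_0$ into a pad with entries in $\{0,1/W,\dots,W-1/W\}$, and add it to $w$.
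3. Read a commitment from $k_{ji}$ and a codeword $E(s)$ from $y_{ji}$, taking $s=0$ if there is none. Open the commitment with $s$, and subtract half the resulting bit from $t_{j-1,i}$.
4. Read $K$ from $k_{ji}$, and apply $\Lambda^{\mathcal L(K)}_{\mu(k_{ji})}$ to $(y_{ji},y'_{ji})$.

The next two lemmas are proved in Appendix E.

**Lemma 8.** *$F_\varphi$ is a polynomial-time constructible ReLU network. If $\varphi$ is unsatisfiable, it is a $\operatorname{poly}(n)$-bi-Lipschitz bijection.*

**Lemma 9.** *Fix a polynomial bound on encoder size. For the generator $F_\varphi$, we have $\Pr[\|\hat z-z\|^2\le0.995\,d_1]=o(1)$, uniformly over satisfiable $\varphi$, noise levels $\beta\in[2^{-n},1]$, and encoders obeying that bound.*

*Proof of Theorem 2.* Let $G_\varphi$ be the direct sum of $n^A$ copies of $F_\varphi-F_\varphi(0)$, so that $d=n^Ad_1$. Direct sums preserve Euclidean bi-Lipschitz constants. For a large constant $A$, every unsatisfiable $\varphi$ therefore gives a generator with the required size and distortion. Choose $c$ with $d^c\le n$.

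Suppose $\varphi$ is satisfiable. Lemma 9 applies to each copy, since the other copies can be simulated. By Markov's inequality, with probability $1-o(1)$ at least $99.9\%$ of the copies have squared error above $0.995\,d_1$. The total squared error then exceeds $0.994\,d$.

Now suppose the theorem fails for some $C$. Then every sufficiently long unsatisfiable $\varphi$ has a noise level $\beta\in[2^{-n},1]$ and an encoder of size $d^C$ that achieves squared error at most $0.99\,d$ with probability above $0.01$.

A prover sends this encoder, together with $\beta$ rounded up to $3n$ bits. The rounding changes the joint law of $(z,x)$ negligibly. The verifier builds $G_\varphi$ and estimates by sampling the probability of squared error at most $0.992\,d$. For unsatisfiable $\varphi$, this probability is at least $0.01-o(1)$. For satisfiable $\varphi$, it is $o(1)$ whatever the prover sends. Hence $\mathsf{coNP}\subseteq\mathsf{MA}\subseteq\mathsf{NP/poly}$, a contradiction. ∎

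## 7 Conclusion

Under Conjecture 1, a ReLU generator can be a well-conditioned bijection and still have no useful small encoder. Invertibility makes low-noise inference statistically easy, but making it computationally easy requires something more, such as bounded curvature. It remains open whether Theorem 2 holds with constant distortion, with constant depth, or with no noise at all.

## A Technical Definitions

**Fact 1 ([1] and [19, Theorem 3]).** There is a constant $\delta_0\in(0,1)$ with the following property. A valid line of polynomial size determines a polynomial-time computable map $f:[0,1]^m\to[0,1]^m$, with $m=\operatorname{poly}(n)$, that is $O(1)$-Lipschitz in the maximum norm. The sink can be computed in polynomial time from any rational $\xi$ with $|f(\xi)-\xi|\le\delta_0$.

**Fact 2 ([20]).** Given a function on $\mathbb F_M$, one can list in polynomial time all polynomials of degree less than $n$ that agree with it at more than $2\sqrt{nM}$ points.

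We use Fact 2 as follows. Suppose $u_i\ge1$ at level $j$, where $i\in\{1,2\}$. At most one activity $a_l$ is fractional, so the average of $\chi(y_j-c^i)$ is at least $1/R-1/N$. Rounding any point within $2^{-n^3}$ of $y_j$ to $\frac1M\mathbb Z$ modulo $1$ then gives agreement fraction at least $1/(2R)$ on some repetition of the codeword. Since $M\ge n^2$,
$$u_i\ge1\ \Longrightarrow\ y_j\text{ reveals the }i\text{-th key of level }j.\tag{2}$$

**ReLU gadgets.** Polynomial-size ReLU networks compute minima, maxima and medians. They simulate Boolean circuits on $0/1$ inputs and select between bounded numbers according to a bit. For $|t|\le2^{\operatorname{poly}(n)}$, successive comparisons give the binary digits of $\lfloor t\rfloor$ whenever $\operatorname{tri}(t)\ge1/\operatorname{poly}(n)$.

On such ranges they also compute exactly every continuous piecewise affine function of $O(1)$ variables that is periodic in $t$ and has $O(1)$ rational pieces per period. To do so, reduce $t$ modulo the period using three different cut points, and take the median of the three values.

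**Shifted grids.** For $u\in\mathbb R^m$ and $h>0$, consider the grids $h(\mathbb Z+\frac i{2m+1})^m$, for $0\le i\le2m$. A given coordinate of $u$ is closer than $h/(4m+2)$ to a grid value for at most one $i$. Thus, for a majority of the grids, no coordinate is that close, and a ReLU network rounds $u$ correctly.

## B Proofs of Lemmas 2–5

### B.1 Proof of Lemma 2

Let $b_1,\dots,b_N\in\{\pm1\}^k$ enumerate a four-wise independent sample space, repeated if necessary. Put $(Bm)_l=\langle b_l,m\rangle/(80k)$. The second and fourth moments give, for all reals $t_l$ and all sets $S$ with $|S|\le10^{-4}N$,
$$\Big\|\frac1N\sum_lt_lb_l\Big\|\le\Big(\frac1N\sum_lt_l^2\Big)^{1/2},\qquad\Big\|\frac1N\sum_{l\in S}b_lb_l^{\mathsf T}\Big\|\le\sqrt{3|S|/N}<0.02.\tag{3}$$

Let $\zeta(t)=\operatorname{tri}(t-\frac14)-\frac14$, so that $\zeta(\frac12+t)=t$ for $|t|\le\frac14$. Set $\ell=\lceil\log_2(k/\delta)\rceil$, $r_i=2^{-i}/4$ and $\eta=r_\ell/100$. Starting from $w_0=0$, iterate
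$$w_{i+1}=w_i+\frac1N\sum_lb_l\operatorname{clip}\big(\zeta(x_l-\langle b_l,w_i\rangle),r_i\big),$$
and put $D(x)=80k\,w_\ell$. Each step is $2$-Lipschitz in $w_i$ and $1$-Lipschitz in $x$, so $D$ is tame.

Let $x=v+Bm$ and $\Delta_i=m/(80k)-w_i$. We claim that $\|\Delta_i\|\le r_i/20$. This holds for $i=0$.

For the inductive step, let $S$ contain the exceptional coordinates of $v$ and those with $|\langle b_l,\Delta_i\rangle|>0.9r_i$. Its density is at most $10^{-5}+3/18^4<10^{-4}$. Outside $S$, the clipped term is strictly within its linear range, and equals $\langle b_l,\Delta_i\rangle$ up to an error $\eta$. On $S$ it has absolute value at most $r_i$. By (3),
$$\|\Delta_{i+1}\|\le0.02\|\Delta_i\|+\eta+0.01r_i\le r_i/40.$$
This proves the claim, and $|\mathcal E|\le k2^{-\ell}\le\delta$.

The derivative of the clipped term is $\sigma_l(\dot v_l+\langle b_l,\dot\Delta_i\rangle)$, where $|\sigma_l|\le1$, and $\sigma_l=1$ outside $S$. Hence $\|\dot\Delta_{i+1}\|\le0.04\|\dot\Delta_i\|+|\dot v|$. Iterating gives $|\dot{\mathcal E}|\le2^{-\ell}\sqrt k\,|\dot m|+160k|\dot v|$. ∎

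### B.2 Proof of Lemma 3

The closed $\gamma$-neighborhood of the square's boundary consists of eight trapezoids, two along each side. At each corner, assign that corner's parameter in $\mathbb R/4\mathbb Z$ to its three trapezoid vertices. Cut each trapezoid along a diagonal and interpolate affinely. This gives a map $\phi$ with $\phi(e(t))=t$.

Along the side leaving the origin, the pieces can be taken to be $w_1+w_2$ and $(w_1-w_2)/(1\pm2\gamma)$. The other sides are obtained by rotation. Thus $\phi$ is locally $(1+3\gamma)$-Lipschitz for the $\ell_1$ norm.

Let $\operatorname{snap}(t,w)$ be the continuous real lift of
$$\phi\big(e(t)+\operatorname{clip}(w-e(t),\gamma)\big)$$
that satisfies $\operatorname{snap}(t,e(t))=t$. Each coordinate of the argument of $\phi$ moves with either $w$ or $e(t)$, and the argument is within $\ell_1$ distance $2\gamma$ of $e(t)$. This gives item 1. Item 2 holds because the clip is inactive there.

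For item 3, item 2 gives $\operatorname{snap}(t,w)=\operatorname{snap}(t^*,w)$. This is within $(1+3\gamma)\gamma/5\le\gamma/4$ of $t^*$. ∎

### B.3 Proof of Lemma 4

Apply Fact 1 to the portion of the line indexed by $I$, padding all portions to a common size.

*A tame Brouwer map.* Choose a small constant mesh $h$. For each shifted grid, round $[\xi]$ down to the grid, clamp it to the cube, and evaluate $f$ there to small constant error, with values in $[0,1]^m$. Take the minimum of this value with a ramp in the least distance from a coordinate of $[\xi]$ to the grid. The ramp is zero below $h/(8m+4)$ and one above $h/(4m+2)$.

Each resulting function is tame. Their median $\tilde f:\mathbb R^m\to[0,1]^m$ is a tame ReLU network with $|\tilde f(\xi)-f([\xi])|\le\delta_0/4$.

Take $B_0,D_0,\eta_0$ and a length $N_0\ge n$ from Lemma 2, for dimension $m$ and accuracy $\delta_0/4$. Define
$$\xi(u)=D_0(u+\tfrac12),\qquad F(u)=B_0\tilde f(\xi(u)).$$
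Call $u$ *exceptional* if $|u_l-F_l(u)|\le\eta_0$ for all but $10^{-5}N_0$ indices. In that case Lemma 2 gives $|\xi-\tilde f(\xi)|\le\delta_0/4$. Thus $[\xi]$ is a $\delta_0/2$-approximate fixed point of $f$, and every sufficiently nearby point yields $s_{t'}$.

*Selecting few shifts.* Fix a constant $q\ge2$ with $(1-10^{-5}/2)^q\le1/(8R)$, and let $M=(2N_0)^q$. Identify $\{0,\dots,M-1\}$ with words of length $q$ over $\{1,\dots,N_0\}\times\{\pm\}$. Put
$$\nu_i=\frac1N\sum_l\chi(y_l-i/M),\qquad w_i=[2-M\nu_i].$$
Since $\sum_i\nu_i\le1$, some $w_i$ equals one. Moreover, $w_i>0$ implies $\nu_i<2/M$.

Perform $q$ rounds. In round $p$, let $W_{l,\pm}$ be the largest weight of a word whose $p$-th letter is $(l,\pm)$. Put $u_l=q(W_{l,+}-W_{l,-})$. Cap the weights of words with $p$-th letter $(l,\pm)$ at
$$\big[1\pm(u_l-F_l(u))/\eta_0\big].$$

For each $l$, one of the two caps is one. If $u_l\ge F_l(u)$, it is the plus cap, and $W_{l,+}\ge W_{l,-}-1/(80q)$. The other case is symmetric. So the largest weight drops by at most $1/(80q)$ in each round. Unless $u$ is exceptional, at least a $10^{-5}/2$ fraction of the letters receive cap zero.

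Let $\Pi_I(y)$ be the final weight vector. It is tame because $q$ is constant. If some round is exceptional, then $y$ reveals $s_{t'}$. Otherwise, $\Pi_I(y)$ has maximum above $1/2$ and at most $M/(8R)$ nonzero entries.

*Turning weights into a shift.* Put $A_i(\alpha)=\max_{i'\le i}\alpha_{i'}$ and
$$\operatorname{sh}(\alpha)_l=\frac1M\sum_{i=0}^{M-1}\big[l/2-NA_i(\alpha)\big].$$
For all but $9M$ indices $l$, the number $l/(2N)$ is farther than $2/N$ from every $A_i(\Pi_I(y))$. For such $l$, and for $|\alpha-\Pi_I(y)|\le1/N$, we have $\operatorname{sh}(\alpha)_l=i/M$, where $i$ is the first index with $\Pi_I(y)_i>l/(2N)$. The average dirtiness is therefore at most
$$\frac{9M}N+\frac M{8R}\cdot\frac2M\le\frac1{2R}.\qquad∎$$

### B.4 Proof of Lemma 5

Step 1 consists of $R$ shears, because $g_b$ depends only on later blocks. When Step 2 reaches block $b$, the later blocks still have their values from Step 1. They therefore determine $g_b$ through a tame map. The clipping radius depends only on other blocks. So $H$ is a composition of $3R$ tame shears, which proves item 1.

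The expression defining $g_b$ decreases by at least one when $b$ increases by one. The sequence $(g_b)$ thus consists of ones, at most one fractional value, and then zeros. If $b$ is the first zero, the blocks after $b$ contribute at most $21$ to $u_1$. Hence all blocks with $g_b=0$ contribute at most $22$, and $U\le u_2+23$. If $u_1\le20$, every $g_b$ vanishes, so $c^{12}=c^{10}=\bar c^1$.

In Steps 2 and 3, a block moves only if the other blocks contribute less than $40$ to $\rho$. After any move, therefore, $\rho\le41$. This proves item 2. Under the hypotheses of item 3, every displacement in Steps 2 and 3 is zero.

For item 4, Step 2 does nothing. Throughout Step 3 we have $\rho\le u_0+u_1\le2$, so every move is made in full.

Item 5 is immediate if $u_1\le20$. If $u_0,u_2\le1$, then throughout Step 2 we have $\rho\le u_0+u_2+23\le25$. Every move is again made in full, and Step 2 ends at $y-c^{10}$. ∎

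## C Proof of Lemma 6

**Continuity.** The interval $I_{j+1}$ switches only at $u_1=15.5$. Near such a point, $\omega_j=\theta_{j+1}=0$. All later levels then have zero activity and zero messages, so their intervals are irrelevant. Hence all quantities in (1) are continuous and piecewise affine in $(\theta_1,y)$.

**Bijectivity.** The output $x$ determines every $\hat m_j$ and $\hat\alpha_j$. The earlier inputs $y_1,\dots,y_{j-1}$ determine $I_j$, $\theta_j$ and $\alpha_1,\dots,\alpha_{j-1}$. Together with $x$, they therefore determine $m_j$ and $H_j$. So we must have
$$y_j=H_j^{-1}\big(\psi^{-1}(x_j-Bm_j)\big).$$
Conversely, for any $x$ this recursion defines an input. Its upward pass returns $x$, by descending induction on $j$.

**Accuracy.** Call a level *open* if $U>44$. Every level after an open one has $\theta=0$ and $U=0$. There is thus at most one open level, which we call $J$ if it exists. Call level $j$ *legible* if $\theta_j=1$ and $j\ne J$. If $\omega_j>0$, then $\theta_{j+1}=1$, so level $j+1$ is legible unless $j=J-1$.

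Suppose $\theta_j\ge3/4$ and $j\ne J$. All activities at level $j$ are one. By Lemma 5(2), at most $44N/R<10^{-5}N$ coordinates of $H_j(y_j)$ lie within $1/(4M)$ of an integer. Lemma 2 therefore applies to $(v_j,m_j)$.

Now let level $j+1$ be legible, and let $t$ be a coordinate of $\gamma\alpha_i/100$ with $i\le j$. By Lemma 3(1), each digit written at level $j+1$ is within $3\gamma/\lambda$ of $e(2^pt)$. Adding the reading error gives
$$|\hat w_p-e(2^pt)|\le\gamma/10.$$
This has two consequences.

- For $i<j$, the snap defining $t^{(j)}$ is locally independent of $t$.
- For $i=j$, induction using Lemma 3(3) gives $|t_p-t|\le2^{-p}\gamma/4$. Hence $|\hat\alpha_j-\alpha_j|\le25/(Q\lambda)\le1/N$. By Lemma 3(2), $\hat\alpha_j$ locally depends only on the last digits $\hat w_{p(1)}$.

**Derivative estimates.** Work at a generic input, near which every quantity is affine and every comparison has a constant outcome. Fix a direction. For a quantity $q_j$ at level $j$, write $\langle q_j\rangle=\lambda^{-j}|\dot q_j|$. For messages, use the largest $\ell_1$ norm of a slot in place of the maximum norm.

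Put $\hat m_{L+1}=0$. Let $A_j=\langle\hat\alpha_j\rangle$ if $\omega_j>0$, and $A_j=0$ otherwise. The following estimates hold for a polynomial $P\ge N$ that does not depend on $Q$ or $\lambda$.

Tameness of one step of the downward pass gives
$$\langle\theta_{j+1}\rangle\le\frac P\lambda\big(\langle\theta_j\rangle+\langle y_j\rangle\big),\qquad\langle\alpha_j\rangle\le P\big(\langle\theta_j\rangle+\langle y_j\rangle\big).\tag{4}$$
Also, $\langle\alpha_j\rangle=0$ if $\omega_j=0$.

If $j<L$ and $\omega_j<1$, then $4\theta_j<2$, or $12<u_1<19$, or $U>42$. By Lemma 5(3), $H_j(y_j)$ is then locally independent of the advice. So Lemma 5(1) gives, in all cases,
$$\langle v_j\rangle\le P\big(\langle y_j\rangle+\langle\theta_j\rangle+A_j\big),\qquad\langle y_j\rangle\le P\big(\langle v_j\rangle+\langle\theta_j\rangle+A_j\big).\tag{5}$$

A digit of $t^{(j)}$ has frequency at most $Q\lambda^{j-i}$, while the snap defining $t^{(j)}$ has frequency $Q\lambda^{j+1-i}$. By Lemma 3(1),
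$$\langle m_j\rangle\le(1+3\gamma)\langle\hat m_{j+1}\rangle+8\langle\theta_j\rangle+2Q\max_{i<j}\langle\alpha_i\rangle.\tag{6}$$
The last term is absent when level $j+1$ is legible.

For reading, we have
$$\langle\hat m_j\rangle\le P\langle x_j\rangle,\qquad\text{and}\qquad\langle\hat m_j\rangle\le(1+\gamma)\langle m_j\rangle+P\langle v_j\rangle\quad\text{if }j\ne J.\tag{7}$$
The second inequality is Lemma 2 when $\theta_j\ge3/4$. Otherwise $m_j=0$ nearby, and it follows from the first.

Finally, decoding advice uses at most $n$ snaps, and $(1+3\gamma)^n\le e^3$. Together with the second consequence of legibility, this gives
$$A_j\le P\lambda\langle\hat m_{j+1}\rangle,\qquad\text{and}\qquad A_j\le\frac PQ\langle\hat m_{j+1}\rangle\quad\text{if }j\ne J-1.\tag{8}$$

Let $X=\max_j\langle x_j\rangle$ and $Y=\max(\langle\theta_1\rangle,\max_j\langle y_j\rangle)$.

**Upper bound.** By (4), all $\langle\theta_j\rangle$ and $\langle\alpha_j\rangle$ are at most $\operatorname{poly}(n)Y$.

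If $J$ exists, then $x_j=\psi(y_j)$ for $j>J$, and $A_J=0$. By (1) and (5)–(8), both $\langle\hat m_J\rangle$ and $A_{J-1}$ are at most $\operatorname{poly}(n)Y$. Consequently, for every $j$,
$$\begin{aligned}\langle\hat m_j\rangle&\le\big((1+\gamma)(1+3\gamma)+P^3/Q\big)\langle\hat m_{j+1}\rangle+\operatorname{poly}(n)Y\\&\le(1+6/n)\langle\hat m_{j+1}\rangle+\operatorname{poly}(n)Y.\end{aligned}$$
There are $n+1$ levels, so every $\langle\hat m_j\rangle$ is at most $\operatorname{poly}(n)Y$. Then (5), (6) and (8) give $X\le\operatorname{poly}(n)Y$.

**Lower bound.** Now let $\dot\theta_1=0$, and put $Z=P^2\lambda X+2PY/\lambda$. By (4), (7) and (8), $Z$ bounds all of $\langle\theta_j\rangle$, $\langle x_j\rangle$, $\langle\hat m_j\rangle$ and $A_j$. Since $v_j=x_j-Bm_j$, inequalities (5) and (6) give
$$\langle y_j\rangle\le P\Big(13Z+2Q\max_{i<j}\langle\alpha_i\rangle\Big).\tag{9}$$

For $j\ne J-1$, either $\langle\alpha_j\rangle=0$, or level $j+1$ is legible and the last term of (9) is absent. In both cases, $\langle\alpha_j\rangle\le14P^2Z$.

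Applying (9) at level $J-1$, if there is one, gives $\langle\alpha_{J-1}\rangle\le42P^4QZ$. Applying (9) once more at every level,
$$Y\le97P^5Q^2Z\le97P^7Q^2\lambda X+Y/2.$$

Thus every affine piece, and its inverse, has polynomially bounded norm in the weighted coordinates. For a piecewise affine homeomorphism, these bounds integrate along segments to global Lipschitz bounds. Composing with $\psi^{-1}$ and passing to the Euclidean norm costs only polynomial factors. ∎

## D Proofs of Lemmas 7 and 1

*Proof of Lemma 7.* We first describe a polynomial-time algorithm that receives a rational point within $2^{-n^3}$ of $(\theta_1,y_1,\dots,y_L)$. It produces all the discrete data needed to evaluate $\Phi$ at the true point.

**Finding the intervals.** Run the downward pass at the rational point, maintaining the vertex at the left endpoint of $I_j$. List-decode the register and test the candidates with $\mathsf V$.

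If the first key is not found, then $U=u_1<1$ by (2) and Lemma 5(2), so $\min(\tau_j,2)=\min(4\theta_j,2)$. If the second key is not found, then $U<24$, and the term $44-U$ can be omitted. If the pass moves right, then $u_1\ge15.5$, so the new left endpoint has been found. The pass therefore runs in polynomial time.

While the intervals at the rational and true points agree, their values of $\theta_j$ and $u_1$ differ by at most $\operatorname{poly}(n)^j2^{-n^3}<1$. At a first disagreement, the true $u_1$ lies in $[14.5,16.5]$. Then $\omega_j=\theta_{j+1}=0$, and later intervals are irrelevant. We may thus use the algorithm's intervals at the true point.

**Finding the keys.** Pool all strings obtained from all registers through (2), and through Lemma 4 for $I_{j+1}$. Add both keys of level $L$, which take two successor steps to compute. Identify keys using $\mathsf V$. We check that any missing key at a level $j<L$ is unnecessary at the true point.

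Suppose the first key is missing. Then $U=u_1<1$. If $a=0$, then $H_j$ is the identity. Otherwise $\tau_j\ge2$, so $\omega_j=\theta_{j+1}=1$, and $I_{j+1}$ is the left half.

Level $j+1$ cannot be open. If it were, it would have $u_2>1$ and would reveal its second key, which is the missing key. It is therefore legible, and $\hat\alpha_j$ is within $1/N$ of $\Pi_{I_{j+1}}(y_j)$. Since Lemma 4 did not reveal the missing key either, $u_0\le\frac12+R/N\le1$. By Lemma 5(4), $H_j(y_j)=y_j-\bar c^0$.

Suppose only the second key is missing. Then $u_2<1$ and $U<24$. If $u_1\le20$, Lemma 5(5) applies. Otherwise $a\ne0$, $\tau_j\ge2$, and $I_{j+1}$ is the right half, whose endpoint is the missing key. The same argument gives $u_0\le1$, so Lemma 5(5) applies again.

**Building the network.** Given the intervals and the keys found, both passes are explicit compositions of the gadgets in Appendix A. At each level, bits select the formula from Lemma 5(4), the formula from Lemma 5(5), or the full definition of $H$. This gives a polynomial-size ReLU network that computes $\Phi$ exactly from the true input and the algorithm's output.

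Round the input on each shifted grid of mesh $2^{-n^3}$. For each grid, simulate the algorithm as a Boolean circuit and run this network. A majority of the copies return the exact value of $\Phi$, so their coordinatewise median does too. ∎

*Proof of Lemma 1.* By construction, $\Phi_0$ is the identity. Both keys of level one equal the sink $s$. If $\theta_1=1$ and $|\operatorname{tri}(y_1-E(s))|\le1/(4M)$, then $U=R$ at that level. Hence $H_1(y_1)=y_1-E(s)$, and all later levels have $\theta_j=0$. Since $m_1=0$, the map $\Phi_1$ satisfies item 2.

Let $\kappa_0$ bound the constants in Lemma 6, and define
$$\Lambda_\theta(Y)=\Phi_{\theta'}(Y),\qquad\theta'=\min\big(\theta,[2-2^{-n}|Y|]\big).$$
Since $\kappa_0^22^{-n}\le1/2$, this map is a $2\kappa_0$-bi-Lipschitz embedding. Its image is closed, and is open by invariance of domain, so it is onto.

To compute it, apply Lemma 7 at $\operatorname{clip}(Y,2^{n+1})$. Clip the resulting displacement at $\kappa_0\theta'$ and add it to $Y$. The last clip changes nothing for valid lines, and forces the identity whenever $\theta'=0$. ∎

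## E Proofs of Lemmas 8 and 9

*Proof of Lemma 8.* The margin vanishes near every rounding boundary. So each clipped quantity is tame, and the gadgets of Appendix A compute it exactly.

Stage 1 is a coordinatewise bijection with polynomial distortion. Stages 2 and 3 are shears in which each register depends only on registers at the same or an adjacent scale. The one exception is the payload, whose scale exceeds $\sigma_0$ by a factor of $n^2$. Both stages therefore have polynomial distortion in the original units.

If $\varphi$ is unsatisfiable, every $\mathcal L(K)$ is valid. In Stage 4, the string $K$ is locally constant wherever the margin is positive, and the lock is the identity where the margin is zero. By Lemma 1, this stage is bi-Lipschitz on each lock register and Lipschitz in the unchanged register $k_{ji}$, with polynomial constants. Composing the four stages proves the lemma. ∎

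*Proof of Lemma 9.* For satisfiable $\varphi$, commitments to zero and one are indistinguishable. Indeed, witness indistinguishability lets us generate $\pi$ from a satisfying assignment instead of the sampler's coins. The Goldreich–Levin theorem [8] then makes $\langle g,s\rangle$ indistinguishable from a uniform bit, given $(\mathcal L,g)$.

**The typical output.** With probability $1-O(1/n)$, all latent coordinates have magnitude at most $n$ in the original units, and no squeezed coordinate is within $h$ of a half-integer in its own units. On this event every margin is one, and $r_{j,i}$ is the parity of the integer nearest to $t_{j,i}$.

Every line that occurs is honestly generated, so Lemma 1(2) applies even though $\varphi$ is satisfiable. The output is
$$t_j\mapsto\tfrac12\operatorname{sq}(t_j-r_j),\qquad k_{ji}\mapsto\operatorname{sq}(k_{ji})+\tfrac12K_{ji},$$
$$(y_{ji},y'_{ji})\mapsto(\operatorname{sq}(y_{ji}),y'_{ji}),\qquad w\mapsto w+\operatorname{pad}(r_0),$$
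except that the last seed register retains an additional $r_{2n}/2$. Once noise is added, deleting that term costs $O(\sqrt n\,\sigma_{2n}/\beta)=o(1)$ in total variation.

A unit translation changes the law $\mathcal N(0,\sigma_j^{-2})$ by $O(\sigma_j)$ in total variation. So $r_{j,i}$ is $O(\sigma_j)$-close to a uniform bit independent of $t_{j,i}-r_{j,i}$. At total cost $O(n\sum_j\sigma_j)=O(1/n)$, we may take the seeds to be independent and uniform, entering the observation only through the commitments and the pad.

**Removing the seeds.** Proceed through $j=2n,\dots,1$. At step $j$, the seed $r_j$ is used only to generate the coins of the commitments $K_{ji}$. Replace those coins by uniform coins, and then replace the committed bits by zeros. After the last step, replace the pad by a uniform pad.

These polynomially many changes are computationally indistinguishable, even given $w$. Each experiment can be sampled to polynomial precision. Because $\beta\ge2^{-n}$, sufficiently high precision changes the digits read by the encoder with only negligible probability.

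**The final experiment.** The observation now depends on $w$ only through $w+\operatorname{pad}$. Given this sum, the coordinates of $w$ are independent discrete Gaussians on grids of mesh $1/W$. With probability $1-O(1/n)$, all these grids extend across $[-n,n]$.

For a standard Gaussian $Z$, the quantity $\mathbb E\min((Z-t)^2,16)$ is minimized at $t=0$, where it exceeds $0.9995$. Hence, for any fixed guess $\hat w$ and large $n$, each $\min((\hat w_i-w_i)^2,16)$ has conditional mean at least $0.999$. Hoeffding's inequality gives
$$\|\hat w-w\|^2\ge0.998\,nd_0\ge0.997\,d_1$$
with probability $1-o(1)$.

The event $\|\hat w-w\|^2\ge0.996\,d_1$ can be tested efficiently, up to negligible rounding error. It therefore also has probability $1-o(1)$ in the original experiment, which proves the lemma. ∎
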